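# A forward-looking minority makes the replicator dynamic converge in finite monotone games, with extensions to continuous actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The replicator dynamic is the myopic limit of a mean field game of imitation, and it cycles forever in many zero-sum games. We study the time-dependent, infinite-horizon mean field game for non-exchangeable agents who imitate within their own type. Types differ in utility and in discount rate, and some may be fully myopic. We prove that, in every monotone game with finitely many actions and types, every equilibrium path with full initial support converges to a Nash equilibrium, provided that each myopic type shares its utility with a forward-looking type. The forward-looking types may have arbitrarily small mass and arbitrary positive discount rates. For compact action and type spaces, under the same proviso, the Nash gap vanishes in time average if some Nash equilibrium has full support. It vanishes in the ordinary sense if this equilibrium also has finite entropy relative to the initial state. In a cyclic game, a small minority of mass $\varepsilon$ with discount rate $\delta\ge1$ damps the cycle on the sharp time scale $\delta/\varepsilon$. Convergence is also proven for concave potential games and for finite analytic potential games.

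## 1. Introduction

### 1.1 Research background

The replicator dynamic (RD) describes agents who copy actions that currently perform better than their own [18, 21]. It often fails to reach a Nash equilibrium. In a zero-sum game with a fully mixed equilibrium, it conserves the relative entropy and keeps oscillating [2, 17]. It therefore fails on the class of monotone (stable, contractive) games, where several non-imitative dynamics converge [8].

In a mean field game (MFG) [12], agents optimize against the future behavior of the population. Myopic dynamics arise from MFGs when the discount rate is large [4, 5]. Yoshioka [23] constructed a time-dependent MFG whose myopic limit is the RD, and examined this limit heuristically and numerically. Yoshioka, Tsujimura, and Tanaka [25] introduced non-exchangeable types and proved well-posedness of a stationary version at large discount rates. A later model freezes the population in each agent's forecast [24]. These studies do not determine where forward-looking imitation leads in the long run, or whether it leads to the same place as the RD.

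Anticipation is known to stabilize learning. Anticipatory and higher-order dynamics add a filter of past payoffs to the revision rule [1, 3, 6, 11]. Orabona [19] proved convergence of optimistic multiplicative weights in smooth convex–concave problems with a small step size. In those works, the predictor is part of a prescribed learning rule. Optimizing agents appear in perfect foresight dynamics [9, 16, 20], where revision is not imitative, and in the convergence theorem of Höfer [10] for discounted potential MFGs with diffusion.

These results do not cover the replicator MFG. The cost of reaching an action depends on how many agents use it. The Hamiltonian is therefore non-separable, and the Lasry–Lions argument [12] is not directly available.

### 1.2 Aim and contribution

Our aim is to determine the long-run behavior of the replicator MFG. We use the non-exchangeability of [25] in a new way, by letting the discount rate depend on the type. The RD and the MFG then become extreme cases of one system, and we can ask how much foresight a society needs.

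In finite monotone games, any positive amount in each utility class is enough. Every equilibrium path converges to a single Nash equilibrium (**Proposition 4**). The utility need only be continuous, and the Nash equilibria may be non-unique or lie on the boundary. The myopic majority follows the unmodified RD, and the minority acts only in its own interest.

Two observations drive the proof. First, the optimality equation gives an exact identity in which switching costs and option values dissipate relative entropy. Second, the same identity shows that the action distribution of a myopic type stays below a constant multiple of that of its forward-looking counterpart. The majority therefore cannot keep moving once the minority has settled.

We also treat continuous actions and types (**Proposition 3**), potential games (**Proposition 5**), and the time scale of damping (**Proposition 6**). The myopic limit is proven on bounded time intervals for Lipschitz utilities (**Proposition 1**), and it need not commute with the long-time limit.

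**Section 2** recalls the RD. **Section 3** formulates the MFG and states the main results. **Section 4** gives applications, and **Section 5** concludes. The **Appendix** holds two lemmas (**Section A.1**) and the proofs (**Section A.2**).

## 2. Replicator dynamic

### 2.1 Preliminaries and model

The action space $\Omega$ and the type space $I$ are compact metric spaces, such as intervals or finite sets. Types are distributed according to a Borel probability measure $\lambda$ with full support. A state is a probability measure $\mu(y,\mathrm dx)\lambda(\mathrm dy)$ on $\Omega\times I$. The set $\mathcal P$ of states is convex, and it is compact and metrizable in the weak topology. We write

$$\langle f,\mu\rangle_y=\int_\Omega f(x,y)\,\mu(y,\mathrm dx),\qquad \langle f,\mu\rangle=\int_I\langle f,\mu\rangle_y\,\lambda(\mathrm dy).$$

The total variation norm is $\|m\|_{\rm TV}=\sup_{|f|\le1}|\int f\,\mathrm dm|$, and the relative entropy is $D(\nu\|\mu)$.

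A utility is a continuous function $U:\Omega\times I\times\mathcal P\to[0,\bar U]$, and $U(\mu)$ stands for $U(\cdot,\cdot,\mu)$. Only where stated, we also assume

$$\|U(\mu)-U(\mu')\|_\infty\le L_U\sup_{y}\|\mu(y,\cdot)-\mu'(y,\cdot)\|_{\rm TV}.\tag{1}$$

**Throughout, the initial distribution $\mu_0(y,\cdot)$ has full support in $\Omega$ for every $y$.** Imitation cannot discover an absent action, so some condition of this kind is necessary. The non-exchangeable RD of [25] is

$$\frac{\mathrm d}{\mathrm dt}\mu_t(y,\mathrm dx)=a(x,y,\mu_t)\,\mu_t(y,\mathrm dx),\qquad a(x,y,\mu)=U(x,y,\mu)-\langle U(\mu),\mu\rangle_y.\tag{2}$$

### 2.2 Monotone and potential games

The Nash gap is the continuous function

$$G(\mu)=\int_I\max_xU(x,y,\mu)\,\lambda(\mathrm dy)-\langle U(\mu),\mu\rangle\ge0.\tag{3}$$

Its zeros are the Nash equilibria, which exist by the Kakutani–Fan–Glicksberg theorem [15]. The game is *monotone* if

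$$\langle U(\mu)-U(\mu'),\mu-\mu'\rangle\le0\quad\text{for all }\mu,\mu'\in\mathcal P.\tag{4}$$

Two-player zero-sum games, network zero-sum games, and congestion games with increasing costs are examples. If $\nu$ is a Nash equilibrium of a monotone game, then

$$N(\mu):=\langle U(\mu),\nu-\mu\rangle\ge\langle U(\nu),\nu-\mu\rangle\ge0.\tag{5}$$

The game has a *potential* $P:\mathcal P\to\mathbb R$ if

$$P(\mu')-P(\mu)=\int_0^1\langle U((1-s)\mu+s\mu'),\mu'-\mu\rangle\,\mathrm ds\quad\text{for all }\mu,\mu'.\tag{6}$$

Along the RD, $\frac{\mathrm d}{\mathrm dt}D(\nu\|\mu_t)=-N(\mu_t)$ whenever the entropy is finite. In a zero-sum game with a fully mixed $\nu$, we have $N\equiv0$. This conservation law is the obstruction that foresight removes.

## 3. Mean field game

### 3.1 Agent behavior

Each type has a foresight horizon, given by a Borel function

$$\tau:I\to\{0\}\cup[\underline\tau,\bar\tau],\qquad 0<\underline\tau\le\bar\tau<\infty.$$

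Types with $\tau(y)=0$ are *myopic* and follow (2). Types in $F=\{\tau>0\}$ are *forward-looking* and have the discount rate $\delta=1/\tau(y)$. Their total mass is $\varepsilon=\lambda(F)$.

A forward-looking agent chooses a bounded predictable effort $w_s(z)\ge0$. Its action $X_s$ jumps to $z$ with intensity $w_s(z)\mu_s(y,\mathrm dz)$. As in [25], imitation takes place within a type, and types interact through the utility.

### 3.2 Objective and optimality equations

With the quadratic cost of [23, 25], the value function is

$$\Phi_t(x,y)=\sup_w\mathbb E\left[\int_t^\infty e^{-\delta(s-t)}\Big(\underbrace{\delta U(X_s,y,\mu_s)}_{\text{Utility}}-\underbrace{\tfrac12\langle w_s^2,\mu_s\rangle_y}_{\text{Cost}}\Big)\mathrm ds\ \Big|\ X_t=x\right].\tag{7}$$

The optimal effort is $(\Phi_t(z,y)-\Phi_t(x,y))_+$. The Hamilton–Jacobi–Bellman (HJB) and Fokker–Planck equations are

$$\Phi_t-\tau\partial_t\Phi_t=U(\mu_t)+\tau H_t,\qquad H_t(x,y)=\frac12\int_\Omega\big(\Phi_t(z,y)-\Phi_t(x,y)\big)_+^2\mu_t(y,\mathrm dz),\tag{8}$$

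$$\frac{\mathrm d}{\mathrm dt}\mu_t(y,\mathrm dx)=\varphi_t(x,y)\,\mu_t(y,\mathrm dx),\qquad\varphi_t=\Phi_t-\langle\Phi_t,\mu_t\rangle_y.\tag{9}$$

For a myopic type, (8) means $\Phi_t=U(\mu_t)$, so (9) is the RD. Equation (9) is equivalent to

$$\mu_t(y,\mathrm dx)=e^{\ell_t(x,y)}\mu_0(y,\mathrm dx)\ \propto\ e^{\int_0^t\Phi_s(x,y)\mathrm ds}\mu_0(y,\mathrm dx),\qquad \ell_t=\int_0^t\varphi_s\,\mathrm ds.\tag{10}$$

An *equilibrium path* is a solution $(\mu,\Phi)$ of (8)–(9) on $[0,\infty)$ such that $\Phi$ is bounded and Borel, continuous in $(t,x)$ for each $y$, and $C^1$ in $t$ for $y\in F$. By Dynkin's formula, such a $\Phi$ equals (7) on $F$. **Lemma 1** shows that $0\le\Phi\le\bar U$, and hence $|\varphi|\le\bar U$.

***Remark 1*** The stationary model of [25] replaces $\mu_s$ in (7) and in the jump intensity by one discounted average. We retain the actual flow, as in [23], because cycling is a property of that flow.

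### 3.3 Mathematical analysis

#### 3.3.1 Existence and the myopic limit

***Proposition 1***

*(a) If $I$ is finite, an equilibrium path exists for every $\tau$.*

*(b) For arbitrary $I$, if (1) holds and $4L_U\bar\tau+2\bar U^2\bar\tau^2<1$, there is exactly one equilibrium path.*

*(c) Assume (1), and let $\mu^{\rm RD}$ solve (2) from $\mu_0$. Every equilibrium path satisfies*

$$\sup_y\|\mu_t(y,\cdot)-\mu_t^{\rm RD}(y,\cdot)\|_{\rm TV}\le\bar\tau\left(L_U\bar U+\tfrac12\bar U^2\right)te^{L_Ut}.\tag{11}$$

See **Section A.2** for the proof. The order $1/\delta$ in (11) agrees with the computations in [23]. The results below apply to every equilibrium path and do not need uniqueness.

#### 3.3.2 Dissipation laws

Set $a_t=a(\cdot,\cdot,\mu_t)$ and $V_t(y)=\langle\varphi_t^2,\mu_t\rangle_y$. For $y\in F$, the mean switching cost per unit time is $V_t(y)/2$.

***Proposition 2***

*Every equilibrium path satisfies, at each $(t,x,y)$,*

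$$\partial_t(\ell_t-\tau\varphi_t)=\underbrace{a_t}_{\text{Excess utility}}+\underbrace{\tau H_t}_{\text{Option value}}+\underbrace{\tfrac12\tau V_t}_{\text{Switching cost}}.\tag{12}$$

*If the game has a potential $P$, then*

$$\frac{\mathrm d}{\mathrm dt}\Big(P(\mu_t)+\tfrac12\langle\tau\varphi_t^2,\mu_t\rangle\Big)\ge\langle\varphi_t^2,\mu_t\rangle.\tag{13}$$

See **Section A.2** for the proof. The last two terms of (12) are non-negative and absent from the RD. They play the role of the favorable term in regret bounds for optimistic learning [22], but no prediction error has to be set against them.

#### 3.3.3 Convergence to Nash equilibria

The following condition says that each utility is represented among the forward-looking agents.

**(M)** For each myopic type $y$, there is a type $y'$ in the support of $\lambda|_F$ with $U(\cdot,y,\cdot)=U(\cdot,y',\cdot)$.

If $I$ is finite, the support of $\lambda|_F$ is $F$. Condition (M) places no lower bound on $\varepsilon>0$.

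Given a monotone game, a Nash equilibrium $\nu$, and $\varepsilon>0$, define the residual $R=N+S$, where

$$S(\mu)=\frac1\varepsilon\int_F\int_\Omega\int_\Omega|U(x,y,\mu)-U(z,y,\mu)|\,\mu(y,\mathrm dx)\,\nu(y,\mathrm dz)\,\lambda(\mathrm dy).\tag{14}$$

Thus $S(\mu)=0$ means that the forward-looking agents are indifferent among the actions they use and those used under $\nu$.

***Proposition 3***

*Let the game be monotone, let $\varepsilon>0$, and let $\nu$ be a Nash equilibrium. Every equilibrium path has the following properties.*

*(a) $\frac1T\int_0^TR(\mu_t)\,\mathrm dt\to0$ as $T\to\infty$.*

*(b) If $D(\nu\|\mu_0)<\infty$, then $R(\mu_t)\to0$. If (1) also holds, then for $T\ge1$,*

$$\frac1T\int_0^TR(\mu_t)\,\mathrm dt\le C\left(\frac{1+D(\nu\|\mu_0)}{\varepsilon\underline\tau T}\right)^{1/4},\qquad C=C(\bar U,L_U,\bar\tau).\tag{15}$$

*(c) Suppose that every zero of $R$ is a Nash equilibrium. This holds, in particular, under (M) if $\nu(y,\cdot)$ has full support for almost every $y\in F$. Then $G(\mu_t)\to0$ in time average, and in the ordinary sense if $D(\nu\|\mu_0)<\infty$.*

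*(d) Suppose that $D(\nu\|\mu_0)<\infty$, that $I$ is finite, that (M) holds, and that the measures $\mu_0(y,\cdot)$ have bounded densities with respect to one another. Then $\|\mathrm d\mu_t/\mathrm dt\|_{\rm TV}\to0$.*

See **Section A.2** for the proof. Part (d) concerns the whole population, including its myopic members. In finite games it leads to our main result.

***Proposition 4***

*Let $\Omega$ and $I$ be finite, let the game be monotone, and assume (M). Then, along every equilibrium path, $\mu_t$ converges to a Nash equilibrium as $t\to\infty$.*

See **Section A.2** for the proof.

***Remark 2*** Condition (M) cannot simply be dropped. A myopic type that plays rock–paper–scissors only against itself cycles regardless of the other types.

***Remark 3*** **Proposition 3**(c) also covers many atomic equilibria. Suppose that all types have the same utility, which depends only on the pooled action distribution. Let $\nu(y,\cdot)=\nu^*$ be an equilibrium whose support $Z$ is its set of best replies. Suppose that $\nu^*$ is the only distribution on $Z$ that equalizes the utility on $Z$. By (5), $N(\mu)=0$ confines $\mu$ to $Z$. Then $S(\mu)=0$ forces the pooled distribution to be $\nu^*$, so $\mu$ is a Nash equilibrium.

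In potential games, no condition on the forward-looking set is needed.

***Proposition 5***

*Let the game have a potential $P$, and consider any equilibrium path.*

*(a) If the game is monotone, then $G(\mu_t)\to0$ and $P(\mu_t)\to\max P$.*

*(b) If $\Omega$ and $I$ are finite and $P$ is real-analytic on a neighborhood of $\mathcal P$, then $\mu_t$ converges to a Nash equilibrium.*

See **Section A.2** for the proof. Part (b) extends the continuous-time convergence theorem of Losert and Akin [14] to agents with foresight.

## 4. Applications

### 4.1 Cyclic competition

Let $\Omega=[0,1]$ and $I=\{0,1\}$. Type $0$ is myopic, and type $1$ has mass $\varepsilon\in(0,1)$ and horizon $\tau_1$. Consider the continuous rock–paper–scissors game

$$U(x,y,\mu)=1+\int_I\int_\Omega\sin2\pi(x-z)\,\mu(y',\mathrm dz)\lambda(\mathrm dy').\tag{16}$$

It satisfies (1), (4), and, if $\tau_1>0$, (M). Its Nash gap is $G(\mu)=|\langle e^{2\pi ix},\mu\rangle|$. Both types start from the density $\exp(\kappa\cos2\pi x-\Lambda(\kappa))$, where $\kappa>0$ and $\Lambda(\kappa)=\log\int_0^1e^{\kappa\cos2\pi x}\mathrm dx$.

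If $\tau_1=0$, direct substitution shows that the solution is the traveling wave

$$\exp\big(\kappa\cos(2\pi x-t\Lambda'(\kappa)/\kappa)-\Lambda(\kappa)\big).$$

Its Nash gap equals $\Lambda'(\kappa)>0$ at all times.

***Proposition 6***

*There are constants $c,C>0$, depending only on $\kappa$, such that the following holds for every $\tau_1\in(0,1]$ and every equilibrium path. We have $G(\mu_t)\to0$ and*

$$\frac1T\int_0^TG(\mu_t)\,\mathrm dt\le C(\varepsilon\tau_1T)^{-1/4}\quad(T\ge1).$$

*Conversely, $G(\mu_t)\ge c$ whenever $\varepsilon\le c$ and $t\le c/(\varepsilon\tau_1)$.*

See **Section A.2** for the proof. The cycle is thus damped on the time scale $1/(\varepsilon\tau_1)=\delta/\varepsilon$. The limits $\delta\to\infty$ and $t\to\infty$ do not commute, although the two models agree closely on any fixed time interval when $\delta$ is large.

### 4.2 The tragedy of the commons

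On $\Omega=I=[0,1]$, the harvesting utility of [25] is, up to an additive constant,

$$U(x,y,\mu)=(f(y)A(\alpha)-4)x,\qquad \alpha=\int_0^1\!\!\int_0^1x\,\mu(y,\mathrm dx)\,\mathrm dy.\tag{17}$$

Here $f(y)=1+2y$, and $A(\alpha)=\max\{\alpha,\alpha_0\}^{-2}$ with $0<\alpha_0<1/2$.

Choose $\lambda(\mathrm dy)=\mathrm dy/(kf(y))$, where $k$ is a normalizing constant. This choice changes the pairing but not (8)–(9). The game then has the concave potential $k^{-1}\int_0^\alpha A-4\langle x,\mu\rangle$ and is monotone.

In a Nash equilibrium, $\alpha$ is the length of $\{y:f(y)A(\alpha)>4\}$. This length is non-increasing in $\alpha$, and the unique solution is $\alpha=(\sqrt{13}-1)/4$. By **Proposition 5**(a), every equilibrium path converges weakly to the state in which types above $(5-\sqrt{13})/4$ harvest fully and those below abstain. This two-group pattern was computed in [25] for the stationary model. In the time-dependent model, no assignment of horizons avoids it.

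### 4.3 *q*-voter model

Let $\Omega$ and $I$ be finite, and let $\hat\mu$ be the pooled action distribution. Following [25], take $U(x,y,\mu)=\hat\mu(x)^{q-1}$, here with an integer $q\ge2$. This game is not monotone, but it has the polynomial potential $q^{-1}\sum_x\hat\mu(x)^q$. By **Proposition 5**(b), $\hat\mu_t$ converges to the uniform distribution on some subset of opinions, whatever the discount rates.

## 5. Conclusion

The RD approximates its MFG on bounded time intervals, but the two can differ completely in the long run. In finite monotone games, persistent replicator cycles disappear as soon as each utility class contains some forward-looking agents, however few and however impatient they are.

Three limitations remain. For continuous actions in monotone games without a potential, vanishing of the Nash gap is proven only under the condition in **Proposition 3**(c), and only in time average when the entropy is infinite. For infinitely many types, existence is proven only for Lipschitz utilities and short horizons. Finally, we work directly in the mean field limit and do not treat imitation across types.

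## Appendix

### A.1 Auxiliary results

For a function $\psi$ and a probability measure $m$ on $\Omega$, write $H[\psi,m](x)=\frac12\int(\psi(z)-\psi(x))_+^2m(\mathrm dz)$.

***Lemma 1***

*Let $\tau>0$, let $u:[0,\infty)\times\Omega\to[0,\bar U]$ be continuous, and let $(m_t)$ be a weakly continuous flow of probability measures. The equation*

$$\tau\partial_t\psi_t=\psi_t-u_t-\tau H[\psi_t,m_t]\tag{18}$$

*has exactly one bounded continuous solution. It satisfies $0\le\psi\le\bar U$ and*

$$|\psi_t(x)-\psi_t(z)|\le\sup_s|u_s(x)-u_s(z)|.$$

*If $\psi'$ is the solution for data $(u',m')$, then*

$$\|\psi_t-\psi'_t\|_\infty\le\int_0^\infty e^{-s}g(t+\tau s)\,\mathrm ds,\quad g(t)=\|u_t-u_t'\|_\infty+\tau\|H[\psi_t,m_t]-H[\psi_t,m_t']\|_\infty.\tag{19}$$

***Proof.*** On $[0,\bar U]^2$, the function $(p,q)\mapsto\bar Up+\frac12(q-p)_+^2$ has non-negative partial derivatives whose sum is $\bar U$. It therefore takes values in $[0,\bar U^2]$ and is $\bar U$-Lipschitz in the maximum norm. With $\delta=1/\tau$, the map

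$$\psi\mapsto\int_t^\infty e^{-(\delta+\bar U)(s-t)}\big(\delta u_s+\bar U\psi_s+H[\psi_s,m_s]\big)\mathrm ds$$

preserves the continuous $[0,\bar U]$-valued functions and contracts with ratio $\bar U/(\delta+\bar U)$. Its fixed point solves (18).

Let $\psi$ and $\psi'$ be any bounded solutions for the two sets of data. The function $f(t)=\max_x(\psi_t-\psi'_t)$ is Lipschitz. At almost every $t$, its derivative equals $\partial_t(\psi_t-\psi'_t)(x)$ at any maximizer $x$. There, $\psi_t(z)-\psi_t(x)\le\psi'_t(z)-\psi'_t(x)$ for all $z$, so

$$H[\psi_t,m'_t](x)\le H[\psi'_t,m'_t](x).$$

Hence $\tau\dot f\ge f-g$. Since $f$ is bounded, integration gives $f(t)\le\int_0^\infty e^{-s}g(t+\tau s)\mathrm ds$. The same argument at a minimizer completes (19), which implies uniqueness.

Finally, set $v=\psi(x)-\psi(z)$ and $\sigma=\sup_s|u_s(x)-u_s(z)|$. When $v>0$, we have $H[\psi,m](x)\le H[\psi,m](z)$, and so $\tau\dot v\ge v-\sigma$. If $v$ ever exceeded $\sigma$, it would be unbounded. Exchanging $x$ and $z$ finishes the proof. □

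***Lemma 2***

*Let $\Omega$ and $I$ be finite, and consider an equilibrium path with $\|\mu_{t+h}-\mu_t\|_{\rm TV}\to0$ for each $h>0$. Then $\liminf_{t\to\infty}(\varphi_t-a_t)\ge0$ at every $(x,y)$. If $\mu_t$ converges, its limit is a Nash equilibrium.*

***Proof.*** We use (12), whose proof does not rely on this lemma. It gives $\partial_t(\tau\varphi_t)\le\varphi_t-a_t$. Since $\varphi$ is bounded,

$$\varphi_t\ge\int_0^\infty e^{-s}a_{t+\tau s}\,\mathrm ds.$$

The function $a$ is uniformly continuous in $\mu$, so dominated convergence gives the first claim. If $\mu_t\to\bar\mu$ and $a(x,y,\bar\mu)>0$, then $\liminf\varphi_t(x,y)>0$. By (9), $\mu_t(y,\{x\})$ would be unbounded. Hence $a(\cdot,\cdot,\bar\mu)\le0$. □

### A.2 Proofs of Propositions

Below, $c$ and $C$ denote positive constants that do not depend on time and may change from line to line.

***Proof of Proposition 1***

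Given a flow $\mu$, define $\Phi$ by **Lemma 1** on $F$, and by $\Phi_t=U(\mu_t)$ elsewhere. Given $\Phi$, define a flow by normalizing the last expression in (10). The second operation satisfies

$$\sup_y\|\mu_t(y,\cdot)-\mu_t'(y,\cdot)\|_{\rm TV}\le\int_0^t\|\Phi_s-\Phi'_s\|_\infty\mathrm ds.\tag{20}$$

Indeed, the derivative of a normalized exponential measure $m$ in a direction $h$ is $(h-\int h\,\mathrm dm)m$, whose norm is at most $\|h\|_\infty$.

(a) Consider the flows starting at $\mu_0$ that are $\bar U$-Lipschitz in total variation for each type. They form a convex set, which is compact and metrizable under locally uniform weak convergence. The composition of the two operations preserves this set.

If $\mu^n\to\mu$, then for each $t$ and $y$, both $U(\cdot,y,\mu_t^n)$ and $H[\Phi_t(\cdot,y),\mu^n_t(y,\cdot)]$ converge uniformly in $x$. By (19), (20), and dominated convergence, the composition is continuous. The Schauder–Tychonoff theorem gives a fixed point.

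(b) Consider the Borel functions $\Phi$ with values in $[0,\bar U]$ that are continuous in $(t,x)$. They form a complete space under the distance $\sup_te^{-\beta t}\|\Phi_t-\Phi_t'\|_\infty$, where $\beta=1/(2\bar\tau)$. Composing the operations in the other order preserves this space; measurability in $y$ follows from the iteration in **Lemma 1**. By (1), (19), and (20), the Lipschitz constant is at most

$$\frac{L_U+\bar\tau\bar U^2/2}{\beta(1-\beta\bar\tau)}=4L_U\bar\tau+2\bar U^2\bar\tau^2<1.$$

Banach's theorem applies. This includes the case $\tau\equiv0$, where $\bar\tau$ can be chosen freely, and so also yields $\mu^{\rm RD}$.

(c) Equation (8) gives $\Phi_t=\int_0^\infty e^{-s}\big(U(\mu_{t+\tau s})+\tau H_{t+\tau s}\big)\mathrm ds$. Therefore

$$\|\Phi_t-U(\mu_t)\|_\infty\le\bar\tau(L_U\bar U+\bar U^2/2).$$

Now (1), (20), and Gronwall's inequality give (11). □

***Proof of Proposition 2***

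For myopic types, (12) is the RD. Fix $y\in F$ and $t$. Let $X$ and $Z$ be independent copies of $\varphi_t(\cdot,y)$ under $\mu_t(y,\cdot)$. They have mean zero and variance $V_t$, so

$$\langle H_t,\mu_t\rangle_y=\tfrac14\mathbb E(Z-X)^2=\tfrac12V_t.$$

By (9), $\partial_t\langle\Phi_t,\mu_t\rangle_y=\langle\partial_t\Phi_t,\mu_t\rangle_y+V_t$. Subtracting from (8) its mean, we obtain

$$\tau\partial_t\varphi_t=\varphi_t-a_t-\tau\big(H_t-\tfrac12V_t\big)-\tau V_t=\varphi_t-a_t-\tau\big(H_t+\tfrac12V_t\big).\tag{21}$$

Since $\partial_t\ell_t=\varphi_t$, this is (12).

Next, (9) and (21) give

$$\tfrac12\tau\dot V_t=V_t-\langle a_t\varphi_t,\mu_t\rangle_y+\tfrac12\tau\big(\mathbb EX^3-\mathbb E[X(Z-X)_+^2]\big).\tag{22}$$

By symmetry and centering,

$$\mathbb E[(X+Z)(Z-X)_+^2]=\tfrac12\mathbb E[(X+Z)(Z-X)^2]=\mathbb EX^3.$$

Writing $2X=(X+Z)-(Z-X)$, we deduce

$$\mathbb EX^3-\mathbb E[X(Z-X)_+^2]=\tfrac12\big(\mathbb EX^3+\mathbb E(Z-X)_+^3\big)\ge\tfrac12\big(\mathbb EX^3+\mathbb E(-X)_+^3\big)\ge0.$$

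The first inequality is Jensen's inequality in $Z$. Thus

$$\frac{\mathrm d}{\mathrm dt}\Big(\frac{\tau V_t}2\Big)+\langle a_t\varphi_t,\mu_t\rangle_y\ge V_t.$$

This also holds for myopic types, where $\varphi_t=a_t$. By (6), $\frac{\mathrm d}{\mathrm dt}P(\mu_t)=\langle a_t\varphi_t,\mu_t\rangle$. Integration over $y$ gives (13). □

***Proof of Proposition 3***

We use the Gibbs inequality, valid for bounded $f$ and probability measures $p,m$:

$$\int f\,\mathrm dp\le D(p\|m)+\log\int e^f\,\mathrm dm.\tag{23}$$

*Step 1: Entropy balance.* Integrate (12) against $\nu$. Since $\langle a_t,\nu\rangle=N(\mu_t)$,

$$\int_0^T\Big(N(\mu_t)+\big\langle\tau(H_t+\tfrac12V_t),\nu\big\rangle\Big)\mathrm dt=\langle\ell_T,\nu\rangle-\langle\tau(\varphi_T-\varphi_0),\nu\rangle\le b(T),\tag{24}$$

where

$$b(T)=\int_I\big(\langle\ell_T,\nu\rangle_y\big)_+\lambda(\mathrm dy)+2\bar\tau\bar U.$$

Every term on the left of (24) is non-negative. Applying (23) to each type gives $b(T)\le D(\nu\|\mu_0)+2\bar\tau\bar U$.

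Even if the entropy is infinite, $b(T)=o(T)$. Let $\omega_\Omega$ be a modulus of continuity of $U$ in $x$, uniform in $(y,\mu)$. By **Lemma 1**, it is also one for $\Phi$. For every ball $B(x,r)$,

$$1=\langle e^{\ell_T},\mu_0\rangle_y\ge e^{\ell_T(x,y)-T\omega_\Omega(r)}\mu_0(y,B(x,r)).$$

The ball has positive mass and $r$ is arbitrary, so $(\ell_T)_+/T\to0$ pointwise. Since $|\ell_T|\le\bar UT$, dominated convergence proves the claim. This step has not used $\varepsilon>0$.

*Step 2: Differences of values are small.* Set

$$e(t)=\varepsilon^{-1}\langle\mathbf 1_F|\varphi_t|,\mu_t+\nu\rangle,\qquad d(t)=\varepsilon^{-1}\langle\mathbf 1_F(H_t+\tfrac12V_t),\nu\rangle.$$

Jensen's inequality gives $H_t\ge\frac12(-\varphi_t)_+^2$. By the Cauchy–Schwarz inequality, both $\varepsilon^{-1}\langle\mathbf 1_F|\varphi_t|,\mu_t\rangle$ and $\varepsilon^{-1}\langle\mathbf 1_F(-\varphi_t)_+,\nu\rangle$ are at most $\sqrt{2d(t)}$. Since $|\varphi|=\varphi+2(-\varphi)_+$,

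$$e(t)\le3\sqrt{2d(t)}+\varepsilon^{-1}\langle\mathbf 1_F\varphi_t,\nu\rangle.$$

The last term integrates to $\varepsilon^{-1}\langle\mathbf 1_F\ell_T,\nu\rangle\le b(T)/\varepsilon$. With (24), this yields

$$\int_0^Te(t)\,\mathrm dt\le3\sqrt{\frac{2Tb(T)}{\varepsilon\underline\tau}}+\frac{b(T)}\varepsilon.\tag{25}$$

*Step 3: Passage from values to utilities.* Let

$$\omega(h)=\sup_{|s-t|\le h}\|U(\mu_s)-U(\mu_t)\|_\infty.$$

The flow is $\bar U$-Lipschitz in total variation, so $\omega(h)\to0$ as $h\to0$. Under (1), $\omega(h)\le L_U\bar Uh$.

Fix $y\in F$ and $0<h\le1$. Take the difference of (21) at $x$ and $z$, and integrate over $[t,t+h]$. This gives

$$h|U(x,y,\mu_t)-U(z,y,\mu_t)|\le2h\omega(h)+\Theta(x,y)+\Theta(z,y),$$

where

$$\Theta=\int_t^{t+h}(|\varphi_s|+\bar\tau H_s)\,\mathrm ds+\bar\tau(|\varphi_t|+|\varphi_{t+h}|).$$

For $s\in[t,t+h]$, we have $\mu_t\le e^{\bar U}\mu_s$ and $H_s\le\frac{\bar U}2(|\varphi_s|+\langle|\varphi_s|,\mu_s\rangle_y)$. Integrating as in (14), we obtain

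$$S(\mu_t)\le2\omega(h)+\frac Ch\Big(\int_t^{t+h}e(s)\,\mathrm ds+e(t)+e(t+h)\Big),\qquad C=C(\bar U,\bar\tau).\tag{26}$$

Since $b(T)=o(T)$, (24) and (25) show that the time averages of $N(\mu_t)$ and $e(t)$ vanish. Average (26), let $T\to\infty$, and then let $h\to0$. This proves (a).

*Step 4: Finite entropy.* Now $b$ is bounded. By (24), the functions $N(\mu_t)$ and $\langle\mathbf 1_F\varphi_t^2,\mu_t\rangle$ are integrable on $[0,\infty)$. Both are uniformly continuous, the second by (21). Hence both tend to zero.

Equation (24) also gives $\langle\ell_t,\nu\rangle\ge-2\bar\tau\bar U$, and so

$$D(\nu\|\mu_t)=D(\nu\|\mu_0)-\langle\ell_t,\nu\rangle\le K:=D(\nu\|\mu_0)+2\bar\tau\bar U.\tag{27}$$

For each $\theta>0$, (23) yields

$$\theta\langle\mathbf 1_F|\varphi_t|,\nu\rangle\le K+\log\langle e^{\theta\mathbf 1_F|\varphi_t|},\mu_t\rangle=K+o(1).$$

Since $\theta$ is arbitrary, $e(t)\to0$. By (26), $R(\mu_t)\to0$.

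For (15), set $\beta=(1+D(\nu\|\mu_0))/(\varepsilon\underline\tau T)$. Because $R\le2\bar U$, we may assume $\beta\le1$. By (24) and (25),

$$\frac1T\int_0^TN(\mu_t)\,\mathrm dt\le C\beta,\qquad\frac1T\int_0^{T+1}e(t)\,\mathrm dt\le C\sqrt\beta.$$

The average of (26) is then at most $C(h+\sqrt\beta/h)$. Taking $h=\beta^{1/4}$ proves (b).

*Step 5: The Nash gap.* We first check that $R$ is continuous. Write $S(\mu)=\langle g_\mu,\mu\rangle$, where $g_\mu$ is bounded, Borel in $y$, and continuous in $x$. If $\mu^n\to\mu$, then $g_{\mu^n}\to g_\mu$ uniformly. Moreover, $g_\mu$ can be approximated in $L^1(\lambda;C(\Omega))$ by jointly continuous functions, and all states have the same type marginal. Hence $S(\mu^n)\to S(\mu)$.

If $G$ vanishes on the zeros of $R$, compactness gives, for each $\eta>0$, a constant $C_\eta$ with $G\le\eta+C_\eta R$. The limits in (a) and (b) therefore pass to $G$.

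Suppose that $\nu(y,\cdot)$ has full support for almost every $y\in F$ and that $R(\mu)=0$. Then $U(\cdot,y,\mu)$ is constant for almost every $y\in F$. By continuity, this extends to the support of $\lambda|_F$, and by (M), to all myopic types. Thus $G(\mu)=0$, which proves (c).

*Step 6: The minority dominates the majority.* Under the assumptions of (d), let $y$ be myopic and let $y'\in F$ have the same utility. The difference $a_t(x,y')-a_t(x,y)$ does not depend on $x$. Hence (12) gives

$$\ell_t(x,y')-\ell_t(x,y)=k(t)+\tau(y')\Big(\int_0^tH_s(x,y')\,\mathrm ds+\varphi_t(x,y')-\varphi_0(x,y')\Big)\tag{28}$$

with $k(t)$ independent of $x$. Integrate (28) against $\nu(y',\cdot)$. Since $\lambda(\{y'\})>0$, the following bounds are uniform in $t$.

- The integral of $\ell_t(\cdot,y')$ is bounded below, because (27) bounds $D(\nu(y',\cdot)\|\mu_t(y',\cdot))$.
- The integral of $\ell_t(\cdot,y)$ is at most $D(\nu(y',\cdot)\|\mu_0(y,\cdot))<\infty$, by (23).
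- The integral of $\int_0^tH_s(\cdot,y')\mathrm ds$ is bounded, by (24).

Thus $k(t)\ge-C$. Since $H\ge0$, (28) now gives $\ell_t(x,y')-\ell_t(x,y)\ge-C$ at *every* $x$, including actions not used by $\nu$. Consequently,

$$\mu_t(y,\cdot)\le C\mu_t(y',\cdot)\quad\text{for all }t\ge0.\tag{29}$$

Write $u=U(\cdot,y,\mu_t)$. We use (29) in both variables, followed by the triangle inequality through a point drawn from $\nu(y',\cdot)$:

$$\langle|\varphi_t|,\mu_t\rangle_y\le\iint|u(x)-u(z)|\,\mu_t(y,\mathrm dx)\mu_t(y,\mathrm dz)\le CS(\mu_t)\to0.$$

For forward-looking types, the corresponding quantity vanishes because $e(t)\to0$. Therefore $\|\mathrm d\mu_t/\mathrm dt\|_{\rm TV}=\langle|\varphi_t|,\mu_t\rangle\to0$. □

***Proof of Proposition 4***

The entropy and density assumptions of **Proposition 3**(d) are automatic here. Hence

$$v(t):=\langle|\varphi_t|,\mu_t\rangle\to0.$$

A small speed does not yet exclude limit points with profitable unused actions. We control the resulting error by the mass of those actions. Orabona [19] uses this idea for optimistic multiplicative weights.

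Choose $t_n\to\infty$ with $\mu_{t_n}\to\bar\mu$. Set

$$\bar a=a(\cdot,\cdot,\bar\mu),\qquad J=\{\bar a>0\},\qquad M(t)=\langle\mathbf 1_J,\mu_t\rangle.$$

The set $J$ may be empty. By continuity and **Lemma 2**, there are $r>0$ and $T_0$ such that

$$\mu_t\ge\tfrac12\bar\mu\quad\text{and}\quad\varphi_t\ge\tfrac12\bar a\ \text{ on }J$$

whenever $t\ge T_0$ and $\|\mu_t-\bar\mu\|_{\rm TV}\le r$. Call such a time *good*. At good times,

$$\tfrac12\langle\bar a_+,\mu_t\rangle\le\dot M(t)\le v(t),\qquad M(t)\le Cv(t),\qquad|\langle\tau\varphi_t,\bar\mu\rangle|\le2\bar\tau v(t).\tag{30}$$

The second bound follows from the first because $J$ is finite.

Let $E(t)=D(\bar\mu\|\mu_t)+\langle\tau\varphi_t,\bar\mu\rangle$. By (12), (4), and (30), at good times,

$$\dot E(t)\le\langle U(\mu_t),\mu_t-\bar\mu\rangle\le\langle U(\bar\mu),\mu_t-\bar\mu\rangle=\langle\bar a,\mu_t\rangle\le2\dot M(t).$$

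Suppose that all times in $[t_n,t]$ are good. Integration, (30), and Pinsker's inequality give

$$\tfrac12\|\mu_t-\bar\mu\|_{\rm TV}^2\le D(\bar\mu\|\mu_t)\le D(\bar\mu\|\mu_{t_n})+C\sup_{s\ge t_n}v(s)=:\eta_n.\tag{31}$$

Since $\Omega\times I$ is finite, $\eta_n\to0$. Once $t_n\ge T_0$ and $2\eta_n<r^2$, (31) prevents a first exit from the ball of radius $r$. Thus (31) holds for all $t\ge t_n$, and $\mu_t\to\bar\mu$. By **Lemma 2**, $\bar\mu$ is a Nash equilibrium. □

***Proof of Proposition 5***

Set $W=\langle\varphi_t^2,\mu_t\rangle$ and $\mathcal E=P(\mu_t)+\frac12\langle\tau\varphi_t^2,\mu_t\rangle$. By (13), the bounded function $\mathcal E$ converges and $W$ is integrable. The function $\langle\tau\varphi_t^2,\mu_t\rangle$ is integrable and, by (21), Lipschitz, so it tends to zero. Hence $P(\mu_t)$ has a limit $p$.

(a) Let $\nu$ be a Nash equilibrium. By (4)–(6),

$$0\le P(\nu)-P(\mu)\le N(\mu)\quad\text{for all }\mu.$$

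Step 1 in the proof of **Proposition 3** shows that $N(\mu_t)\to0$ in time average. Thus $p=P(\nu)=\max P$. By (6), $P$ is continuous and its maximizers are Nash equilibria. Every limit point of $\mu_t$ is therefore a Nash equilibrium, and $G(\mu_t)\to0$.

(b) We use the perturbed-energy method of Haraux and Jendoubi [7]. Set $Q=\langle a_t^2,\mu_t\rangle$. The function $a$ is the gradient of $P$, centered within each type. It is therefore Lipschitz in $\mu$, so $|\partial_ta_t|\le C\sqrt W$. Using (21), $\langle a_t,\mu_t\rangle_y=0$, and $\langle H_t,\mu_t\rangle=W/2$, we find

$$\frac{\mathrm d}{\mathrm dt}\langle\tau\varphi_ta_t,\mu_t\rangle=\langle\varphi_ta_t,\mu_t\rangle-Q+\big\langle\tau(\varphi_t\partial_ta_t+\varphi_t^2a_t-H_ta_t),\mu_t\big\rangle\le-\tfrac12Q+CW.$$

For small $\eta>0$, the bounded function $\mathcal E_\eta=\mathcal E-\eta\langle\tau\varphi_ta_t,\mu_t\rangle$ thus satisfies

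$$\dot{\mathcal E}_\eta\ge c(W+Q).\tag{32}$$

The Lipschitz function $W+Q$ is integrable and so tends to zero. Consequently, $\Delta=p-\mathcal E_\eta$ decreases to zero.

Use the coordinates $\xi(x,y)=\sqrt{\lambda(\{y\})\mu(y,\{x\})}$. In them, $P$ is analytic on a product of spheres, with gradient $2\xi a$ and squared gradient norm $4Q$. The Łojasiewicz inequality [13] states that an analytic function $f$ satisfies $|f-f(\xi_0)|^{1-\theta}\le C|\nabla f|$ near each point $\xi_0$, for some $\theta\in(0,1/2]$. Covering the compact level set $\{P=p\}$ by finitely many such neighborhoods, we obtain

$$|P(\mu_t)-p|^{1-\theta}\le C\sqrt Q\quad\text{for large }t.$$

Since $\Delta\le|P(\mu_t)-p|+C(W+Q)$, it follows that $\Delta^{1-\theta}\le C\sqrt{W+Q}$ for large $t$.

If $\Delta$ vanishes at a finite time, (32) shows that $\mu_t$ is constant afterwards. Otherwise, for large $t$,

$$-\frac{\mathrm d}{\mathrm dt}\Delta^\theta\ge c\sqrt{W+Q}\ge c\,\|\mathrm d\mu_t/\mathrm dt\|_{\rm TV}.$$

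In both cases the path has finite length and converges. By **Lemma 2**, its limit is a Nash equilibrium. □

***Proof of Proposition 6***

Let $\nu(y,\cdot)$ be uniform for both types. It is a Nash equilibrium with $N\equiv0$ and $D(\nu\|\mu_0)=\Lambda(\kappa)$. The function $U(\cdot,y,\mu)-1$ is a sinusoid of amplitude $G(\mu)$. Therefore

$$S(\mu)\ge G(\mu)\min_{s\in\mathbb R}\int_0^1|\sin2\pi z-s|\,\mathrm dz=\frac2\pi G(\mu).$$

The convergence and the upper bound follow from **Proposition 3**(b).

For the lower bound, set $K_y(t)=D(\nu(y,\cdot)\|\mu_t(y,\cdot))$. The equality in (24) gives

$$(1-\varepsilon)K_0(t)+\varepsilon K_1(t)\ge\Lambda(\kappa)-C\varepsilon\tau_1(1+t).$$

By (28), the oscillation of $\ell_t(\cdot,1)-\ell_t(\cdot,0)$ is at most $C\tau_1(1+t)$. This function is the logarithm of the ratio of two continuous probability densities, so it has a zero. Hence $K_1(t)\le K_0(t)+C\tau_1(1+t)$, and

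$$K_0(t)\ge\Lambda(\kappa)-C\varepsilon\tau_1(1+t).\tag{33}$$

By (10) and (16), the myopic density has the form $\exp(\kappa_t\cos(2\pi x-\vartheta_t)-\Lambda(\kappa_t))$ with $\kappa_t\ge0$. Thus $K_0(t)=\Lambda(\kappa_t)$, and its first Fourier coefficient has modulus $\Lambda'(\kappa_t)$. Both $\Lambda$ and $\Lambda'$ are strictly increasing on $[0,\infty)$.

If $\varepsilon\le c$ and $t\le c/(\varepsilon\tau_1)$, then $\varepsilon\tau_1(1+t)\le2c$. For sufficiently small $c$, (33) gives $\kappa_t\ge\kappa/2$, and hence

$$G(\mu_t)\ge(1-\varepsilon)\Lambda'(\kappa/2)-\varepsilon\ge c.$$

□
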